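# Worst-Case Risk with Known Mean, Covariance and Symmetric Support: a Tractability Threshold and a Projection Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Worst-case risk calculations with known mean and covariance matrix become NP-hard once the support of the returns is constrained. El Ghaoui, Oustry and Oks proposed a semidefinite upper bound on the resulting Value-at-Risk (VaR), and left its quality open. We consider compact convex supports that are symmetric about the mean. We show that the bound at level $\epsilon<1/3$ is *exact*, for every portfolio and in every dimension, if the moments can be realized on the support shrunk by an explicit factor $1-\sqrt\epsilon+O(\epsilon)$. Sample data can certify this condition. For $\epsilon\le 1/8$, the problem is NP-hard beyond a factor that is larger by only $O(\epsilon)$, even on a box and with the data given.

We then prove a projection theorem. For losses that depend convexly on $k$ portfolios, and feasible moments, relaxing the covariance equality to a matrix inequality costs no more than dilating the support by $1+6\sqrt{k+1}$. The order $\sqrt k$ is optimal. We also give a sufficient condition for exactness on one-sided supports, and show that the dilation guarantee for VaR fails without symmetry.

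## Notation

The Euclidean norm is $|\cdot|$, the unit vectors are $e_i$, and $\mathbf 1$ is the vector of ones. We write $A\preceq B$ when $B-A$ is positive semidefinite. The letter $K$ denotes a compact convex set with nonempty interior and $K=-K$, and $\|\cdot\|$ is the norm with unit ball $K$. A random vector $W$ is *symmetric* if $W$ and $-W$ have the same law. Its *second moment* is $\mathbf E\,WW^T$. Finally,
$$\kappa=\kappa(\epsilon)=\sqrt{(1-\epsilon)/\epsilon}.$$

## 1 Introduction

Let $x\in\mathbf R^n$ be a vector of asset returns, measured from their known mean, and let $-w^Tx$ be the loss of a portfolio $w$. (Restoring a mean $\hat x$ subtracts $\hat x^Tw$ from every VaR below.) We know the covariance matrix $\Gamma\succ0$, and a closed convex set $\Omega$ that contains $x$.

Let $\mathcal P(\Omega)$ be the set of distributions on $\Omega$ with mean $0$ and covariance $\Gamma$. The worst-case VaR is
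$$V(w,\Omega)=\inf\Big\{\gamma:\ \sup_{\mathcal P(\Omega)}\mathbf{Prob}\{\gamma\le -w^Tx\}\le\epsilon\Big\}.$$

### 1.1 Some classical bounds

For $\Omega=\mathbf R^n$ one has $V=\kappa\sqrt{w^T\Gamma w}$ [2, 5]. More generally, the *projection property* [13, 17] says that every law of $Ax$ with the correct first two moments comes from a member of $\mathcal P(\mathbf R^n)$. The number of assets then plays no role.

For a box $\Omega$, El Ghaoui, Oustry and Oks [5, theorem 6] bounded $V$ by a semidefinite program (SDP). In centered coordinates, and for any $\Omega$, their bound is
$$U(w,\Omega)=\max\ -w^Ty\quad\text{subject to}\quad \begin{bmatrix}\Gamma&y\\ y^T&\kappa^2\end{bmatrix}\succeq0,\quad y\in\Omega,\quad -y/\kappa^2\in\Omega. \tag{1}$$
They expected the exact problem to be intractable, and gave no estimate of the gap.

### 1.2 The problem of support information

With support constraints, the projection property fails. Optimal probability bounds from two moments are NP-hard on the orthant [2]. On a cube, it is already NP-hard to decide whether $\mathcal P(\Omega)$ is empty [12].

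The usual remedy, developed by Delage and Ye [4], is to require only that the covariance be $\preceq\Gamma$. We denote this larger set of distributions by $\overline{\mathcal P}(\Omega)$. It leads to tractable problems, but its worst-case distributions may leave most of the variance unused. On $\mathbf R^n$ the missing variance can be added back as noise. On a bounded set there may be no room for it.

We ask how much room is needed, and whether the problem remains hard when a feasible distribution is already in hand.

### 1.3 The radius of a covariance matrix

For $S\succeq0$, define the *radius* of $S$ relative to $K$ by
$$r(S)=\inf\big\{(\mathbf E\|X\|^2)^{1/2}:\ \mathbf E\,XX^T=S\big\},$$
and put $r=r(\Gamma)$. By lemma 1 in the appendix, $r$ is the least $\theta$ for which $\mathcal P(\theta K)$ is nonempty. Thus $r\le1$ means exactly that the moments are consistent with the support $K$.

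If $\Gamma=N^{-1}\sum_j x^j(x^j)^T$ is the sample covariance of centered observations, then
$$r^2\le \frac1N\sum_{j=1}^N\|x^j\|^2. \tag{2}$$
The data therefore supply an upper bound on the radius at no cost.

### 1.4 Main results and paper outline

Our first result locates the boundary of tractability for the worst-case VaR on a symmetric support. Let
$$\theta_1(\epsilon)=\frac{\sqrt{1-2\epsilon}-\sqrt\epsilon}{\sqrt{1-\epsilon}},\qquad \theta_2(\epsilon)=\frac{1-\sqrt\epsilon}{\sqrt{1-\epsilon}}. \tag{3}$$
Both numbers are $1-\sqrt\epsilon+O(\epsilon)$. For $\epsilon<1/3$ and $r<\theta_1$, the bound (1) is exact. For $\epsilon\le1/8$ and any fixed bound on the radius above $\theta_2$, computing $V$ is NP-hard.

Our second result restores the projection property for $k$ portfolios, at the price of dilating a symmetric support by $O(\sqrt k)$. The only assumption on the moments is that they are feasible. Neither result depends on $n$.

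Tractable upper bounds that combine moments with support appear in [5, 8]. Exact completely positive formulations of related problems are given in [9]; see [15] for recent conic formulations with bounds on cross moments. The only general comparison between $\mathcal P$ and $\overline{\mathcal P}$ that we know of comes from adding independent noise, as in the randomization argument of Nemirovski, Roos and Terlaky [10]. It requires a dilation of order $\sqrt{\log n}$ for a box and $\sqrt n$ for a general $K$. We instead start from a feasible distribution and *remove* the variance that the worst case uses.

Section 2 treats the VaR, and section 3 the projection theorem. Section 4 covers multiple loss events and one-sided supports, and section 5 gives an example. Appendix A states the two outside results that we use. The proofs are in appendix B.

## 2 Worst-case VaR with Symmetric Support

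### 2.1 Exactness of the semidefinite bound

**Theorem 1** *Let $0<\epsilon<1/3$ and $r<\theta_1(\epsilon)$. Then*
$$V(w,K)=U(w,K)\quad\text{for every } w.$$
*The worst-case conditional VaR over $\mathcal P(K)$ has the same value. Every $y$ feasible in (1) is an atom of mass at least $\epsilon$ of some distribution in $\mathcal P(K)$.*

The proof, in appendix B.2, is constructive. If $N$ observations certify the hypothesis through (2), it turns them into a distribution with at most $2N+2$ atoms, with exactly the sample moments, and with the required atom at $y$.

For a box $K=\{x:|x_i|\le R_i\}$, convex duality gives
$$U(w,K)=\min_u\ \kappa\,|\Gamma^{1/2}(w-u)|+\sum_iR_i|u_i|.$$
Under the hypothesis of theorem 1, minimizing the exact worst-case VaR over a polytope of portfolios is therefore a second-order cone program.

If we know only that $\mathcal P(K)$ is nonempty, we can apply the theorem to $cK$ for any $c>1/\theta_1(\epsilon)$. This gives
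$$V(w,K)\le U(w,K)\le V(w,cK)\le c\,U(w,K). \tag{4}$$
So the bound is never more conservative than widening the support by a relative amount $\sqrt\epsilon+O(\epsilon)$.

### 2.2 Hardness beyond the threshold

**Theorem 2** *Fix $0<\epsilon\le1/8$ and $\theta>\theta_2(\epsilon)$. There is $\eta>0$ for which the following problem is NP-hard. Given a rational box $K=-K$, and a list of rational observations in $\theta K$ with sample mean $0$ and sample covariance $\Gamma\succ0$, distinguish between*
$$V(e_1,K)=\kappa\qquad\text{and}\qquad V(e_1,K)\le\kappa-\eta .$$
*This remains true for instances with $U(e_1,K)=\kappa$.*

The proof is in appendix B.3. The portfolio consists of one asset, and a feasible distribution is part of the input. The difficulty thus has nothing to do with testing the moments for consistency. Unless P = NP, no polynomial-time method can improve the threshold of theorem 1 by more than $\theta_2-\theta_1=O(\epsilon)$.

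## 3 General Risk Measures

Now let the loss depend on the returns through $Ax$, where $A$ has $k$ rows. These may be the positions of $k$ desks, or the underlyings of $k$ basket options.

### 3.1 A projection theorem

**Theorem 3** *Let $A\in\mathbf R^{k\times n}$ and $a>0$, and let $Z$ have a law in $\overline{\mathcal P}(aK)$. There is a random vector $Y$ with law in*
$$\mathcal P\big((r+6a\sqrt{k+1})\,K\big)$$
*such that $AY$ is distributed as $AZ+\xi$, where $\xi$ is symmetric and independent of $Z$. If $AZ$ has covariance $A\Gamma A^T$, then $AY$ and $AZ$ have the same law.*

The proof is in appendix B.4. Its main difficulty is that $\mathbf E[Z\mid AZ]$ can have a covariance matrix of arbitrarily high rank, even when $k=1$.

Let $\rho$ be a function of the law of $Ax$ that does not decrease when independent symmetric noise is added. Examples are the expectation and the conditional VaR of $\ell(Ax)$, for any convex $\ell$. Write $R(K)$ and $\overline R(K)$ for the suprema of $\rho$ over $\mathcal P(K)$ and $\overline{\mathcal P}(K)$.

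**Corollary 1** *If $\mathcal P(K)$ is nonempty, then*
$$R(K)\le\overline R(K)\le R\big((1+6\sqrt{k+1})K\big). \tag{5}$$
*If in addition $r<1$ and $\rho$ is positively homogeneous in $Ax$, then*
$$R(K)\ge\frac{1-r}{6\sqrt{k+1}}\ \overline R(K). \tag{6}$$

For (5), take $a=1$ in theorem 3. For (6), apply the theorem to $aZ$, where $Z$ has a law in $\overline{\mathcal P}(K)$ and $a=(1-r)/(6\sqrt{k+1})$.

For the expectation of a convex piecewise linear loss on a box, $\overline R(K)$ is computable in polynomial time [4]. Our guarantees do not depend on the number of pieces. If we add the constraint $\mathrm{Cov}(Ax)=A\Gamma A^T$ to the relaxed set, the last sentence of theorem 3 gives (5) for *every* function of the law of $Ax$.

### 3.2 Dependence on the number of portfolios

The order of the dilation in (5) cannot be improved. The following is proved in appendix B.5.

**Theorem 4** *There is an absolute constant $c_0>0$ with the following property. For each $k$, let $n=2k$, $\Gamma=I$ and $\rho=\mathbf E\max_{i\le k}|x_i|$. There is a polytope $K=-K$ with $\mathcal P(K)$ nonempty such that $R(cK)<\overline R(K)$ whenever $1\le c<c_0\sqrt k$.*

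## 4 Extensions and variations

The results of this section are proved in appendix B.6.

### 4.1 Multiple loss events

Let $\mathcal S$ be a union of $m$ closed convex sets, such as the event that one of $m$ desks breaches its limit. Conditioning on these sets reduces its worst-case probability over $\overline{\mathcal P}(K)$ to a convex program. This program is an SDP when all the sets and $K$ are polyhedra. The case without support constraints is treated in [16].

**Theorem 5** *Let $p$ be the maximum of $\mathbf{Prob}\{x\in\mathcal S\}$ over $\overline{\mathcal P}(K)$. If $r+\sqrt{mp}+3p\le1$, then the maximum over $\mathcal P(K)$ is also $p$.*

### 4.2 One-sided supports

**Theorem 6** *Let $0<\epsilon<1$, and let $\Omega$ be any closed convex set containing $K$. If the radius relative to $K$ satisfies*
$$r<\frac{\sqrt{1-\epsilon}}{\sqrt2+\sqrt\epsilon},$$
*then $V(w,\Omega)=U(w,\Omega)$ for every $w$.*

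This applies to the constraint that prices are nonnegative, with $K=\{x:|x_i|\le1+\hat x_i\}$. At $\epsilon=5\%$, it suffices that the root mean square of $\max_i|x_i|/(1+\hat x_i)$ over the sample be at most $0.59$.

Without symmetry, feasibility alone gives no guarantee like (4).

**Theorem 7** *For every $0<\epsilon\le1/2$, $c\ge1$ and $\eta>0$, there are a polytope $\Omega\subset\mathbf R^4$, a matrix $\Gamma\succ0$ and a portfolio $w$ such that $\mathcal P(\Omega)$ is nonempty, $U(w,\Omega)=\kappa$ and $V(w,c\Omega)\le\eta$.*

## 5 Numerical example

The thresholds (3) take the following values.

| $\epsilon$ | 1% | 2% | 5% | 10% |
|---|---|---|---|---|
| $\theta_1$ (exact below) | 0.894 | 0.847 | 0.744 | 0.609 |
| $\theta_2$ (NP-hard above) | 0.905 | 0.867 | 0.797 | 0.721 |

Consider 101 assets with returns confined to $\pm10\%$. Suppose that every observed return is $\pm7\%$, and that the sample means and correlations vanish. Then $r\le0.7$, so theorem 1 applies at $\epsilon=5\%$.

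Put half of the capital in the first asset and spread the rest evenly. The moments alone give a worst-case VaR of $15.3\%$, and the support alone gives $10\%$. In (1), only the first bound is active, and
$$U=0.1\left(\tfrac12+\tfrac1{20}\sqrt{19\cdot0.49-1}\right)\approx6.44\%.$$
By theorem 1, this is the exact worst-case VaR.

## 6 Concluding Remarks

On a symmetric support and at small risk levels, the worst-case VaR is hard only when the radius of the covariance matrix is within about $\sqrt\epsilon$ of the largest feasible value. Elsewhere it equals the semidefinite bound. For convex losses, the cost of the covariance relaxation is controlled by the number of portfolios, whatever the number of assets.

We have not determined the complexity for radii between $\theta_1$ and $\theta_2$. The constant 6 in theorem 3 is not optimized, and the proof of that theorem shows that $Y$ exists without giving an efficient way to find it.

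## A Two Results from the Literature

**Gap 3-coloring** [11]. There is $\gamma_0>0$ such that it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\gamma_0$ of the edges monochromatic.

**Volume ratio theorem** ([14]; see [1, lecture 4]). Let $L\subset\mathbf R^k$ be a symmetric convex body that contains the Euclidean unit ball $B$, with $\mathrm{vol}\,L\le v^k\,\mathrm{vol}\,B$. Then $L\cap OL\subset 8v^2B$ for some orthogonal matrix $O$.

## B Proofs

In the proofs of theorems 1, 3, 5 and 6, we change coordinates so that $\Gamma=I$.

### B.1 Preliminaries

**The upper bound.** Let $x$ have a law in $\mathcal P(\Omega)$. Let $0\le\varphi\le1$ be a random weight with mean $\epsilon$, and put $y=\mathbf E[\varphi x]/\epsilon$. Then $y\in\Omega$, and
$$-y/\kappa^2=\mathbf E[(1-\varphi)x]/(1-\epsilon)\in\Omega .$$
Since $\mathrm{Var}\,\varphi\le\epsilon(1-\epsilon)$, the Cauchy–Schwarz inequality gives $yy^T\preceq\kappa^2\Gamma$. So $y$ is feasible in (1). Choosing $\varphi$ to select the largest losses shows that $U$ bounds the conditional VaR, and hence that $V\le U$.

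The first lemma is a standard change of density.

**Lemma 1** *For $S\succeq0$ there is a symmetric $W$ with second moment $S$ and $\|W\|\le r(S)$. The function $r(\cdot)^2$ is convex.*

*Proof.* Assume $S\ne0$. Let $X$ have second moment $S$ and $\mathbf E\|X\|^2=s^2$. Draw $X$ from its law reweighted by $\|X\|^2/s^2$, and put $W=\pm sX/\|X\|$ with an independent fair sign. Then $W$ has second moment $S$ and norm $s$. Let $s$ tend to $r(S)$ and take a weak limit. Convexity follows by mixing distributions. ◇

**Lemma 2** *Let $0\preceq C\preceq I$, and suppose that $C=\mathbf E\,ZG^T$ for bounded random vectors $Z,G$. Then*
$$r(I-C)\le r(I)+\mathbf E\big[\|Z\|\,|G|\big].$$

*Proof.* Let $X$ be independent of $(Z,G)$, with second moment $I$ and $\|X\|\le r(I)$. The matrix $H=(I+(I-C)^{1/2})^{-1}$ has operator norm at most one. The vector $X-CHX=(I-C)^{1/2}X$ has second moment $I-C$, and
$$\|CHX\|\le\mathbf E_{Z,G}\big[\|Z\|\,|G^THX|\big].$$
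For fixed $G$, the $L^2$ norm of $G^THX$ is $|HG|\le|G|$. Minkowski's inequality concludes the proof. ◇

### B.2 Proof of theorem 1

Write $\delta=1/\kappa$ and $\theta=\theta_1(\epsilon)$. Then
$$(\theta+\delta)^2=\frac{1-2\epsilon}{1-\epsilon}=(1-\epsilon)(1-\delta^4)\le1. \tag{7}$$
Let $y$ be feasible in (1), so that $\|y\|\le1$ and $\delta|y|\le1$. By lemma 1, there is $X$ with second moment $I$ and $\|X\|\le\theta$.

**Removing variance.** Define
$$h=\frac{\delta^2\,y^TX}{1+\sqrt{1-\delta^2|y|^2}},\qquad D=X-hy=(I-\delta^2yy^T)^{1/2}X .$$
Then $\mathbf E\,h^2\le\delta^2$ and $\mathbf E\,DD^T=I-\delta^2yy^T$. Changing the sign of $X$ whenever $h<0$ preserves all these properties, so we assume $h\ge0$.

**Staying in the support.** For real $t$,
$$\|-\delta^2y+tD\|\le|t|\theta+|\delta^2+th| .$$
The right side is at most one at $t=0$, $t=t_+$ and $t=-t_-$, where
$$\frac1{t_+}=\frac{\theta+h}{1-\delta^2},\qquad \frac1{t_-}=\max\left\{\frac{\theta+h}{1+\delta^2},\ \frac{\theta-h}{1-\delta^2}\right\}.$$
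Given $X$, place mass $1/(t_\pm(t_++t_-))$ at $t=\pm t_\pm$. This measure on $t$ has first moment $0$, second moment $1$, and total mass
$$\frac1{t_+t_-}=\max\left\{\frac{(\theta+h)^2}{1-\delta^4},\ \frac{\theta^2-h^2}{(1-\delta^2)^2}\right\}\le\frac{(\theta+\delta)(\theta+h^2/\delta)}{1-\delta^4}.$$
For the first term, the inequality is Cauchy–Schwarz. For the second, it suffices that $\theta(1+\delta^2)\le(\theta+\delta)(1-\delta^2)$. This is equivalent to $2\theta\delta+\delta^2\le1$, which follows from (7).

**Assembling the distribution.** Map these masses to the points $-\delta^2y+tD$ and average over $X$. By (7), the total mass is at most $1-\epsilon$. Bring it up to $1-\epsilon$ with an atom at $-\delta^2y$, and add an atom of mass $\epsilon$ at $y$.

The result is a probability distribution on $K$. Its mean is $\epsilon y-(1-\epsilon)\delta^2y=0$, and its second moment is
$$\big(\epsilon+(1-\epsilon)\delta^4\big)yy^T+I-\delta^2yy^T=I .$$
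This proves the assertions about the atom and the conditional VaR.

Finally, take $\epsilon'>\epsilon$ close enough to $\epsilon$ that $r<\theta_1(\epsilon')$. Apply the construction at level $\epsilon'$ to $y'=(\kappa(\epsilon')/\kappa(\epsilon))\,y$. The atom at $y'$ has mass greater than $\epsilon$, so $V\ge-w^Ty'$. Letting $\epsilon'\downarrow\epsilon$ gives $V\ge U$. ◇

### B.3 Proof of theorem 2

We reduce from gap 3-coloring. Each color is encoded by an orthogonal basis, so that the covariance matrix does not reveal the coloring.

After decreasing $\theta$, we may assume that it is rational and lies in $(\theta_2,1)$. Put $c=1/\theta$ and $\beta=(1-\epsilon)^{-1/2}$, so that $\beta^2=1+\kappa^{-2}$ and $\theta_2=\beta-1/\kappa$. Since $(1+\sqrt\epsilon)^2\le2-\epsilon$ for $\epsilon\le1/8$, we have
$$\frac1c+\frac1\kappa>\beta,\qquad c^2<\frac{(1+\sqrt\epsilon)^2}{1-\epsilon}\le2\beta^2-\kappa^{-2},\qquad \frac1\kappa<1<c<\kappa . \tag{8}$$

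**A fixed polytope.** Let $d+1$ be a large power of two, and put $q(y)=|y|^2/d$ on $\mathbf R^d$. Let $\Sigma\subset\{\pm1\}^d$ consist of the rows of the Sylvester–Hadamard matrix, with the constant column deleted. A uniform element of $\Sigma$ has mean $0$ and second moment $I$. Distinct elements have inner product $-1$.

Choose disjoint sets $H_1,H_2,H_3$, each consisting of an orthogonal basis and its negatives, with $q=\beta^2$ on each set. We require that $|h^Ts|/d=o(1)$ as $d\to\infty$, uniformly over $h\in\bigcup H_a$ and $s\in\Sigma$. Random bases have these properties with probability tending to one.

Let $Q\subset\mathbf R^{1+2d}$, with coordinates $(t,y,y')$, be the convex hull of the generators
$$\pm(\kappa,0,0),\qquad \pm c\,(1,s,s'),\qquad(\pm1/\kappa,\,h,\,h'),$$
where $s,s'\in\Sigma$, $h\in H_a$, $h'\in H_b$ and $a\ne b$. It is symmetric and has nonempty interior. Call the generators $(-1/\kappa,h,h')$ *proper*.

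We claim that, for large $d$, on the slice $Q\cap\{t=-1/\kappa\}$,
$$q(y)+q(y')\le2\beta^2,\quad\text{with equality only at proper generators.} \tag{9}$$
Any other extreme point of the slice lies on a segment that joins a generator above the slice to one below it. At such a point, $q(y)$ and $q(y')$ are at most the following values, up to $o(1)$. Here $\mu=2/(1+c\kappa)$.

| $t$ above | $t$ below | bound |
|---|---|---|
| $\kappa$ | $-\kappa$ | $0$ |
| $\kappa$ | $-c$ | $\beta^4/(1/c+1/\kappa)^2$ |
| $c$ | $-\kappa$ | $(1-\kappa^{-2})^2/(1/c+1/\kappa)^2$ |
| $c$ | $-c$ | $(c^2+\kappa^{-2})/2$ |
| $1/\kappa$ | $-\kappa$ | $\beta^2(\kappa^2-1)^2/(\kappa^2+1)^2$ |
| $1/\kappa$ | $-c$ | $(1-\mu)^2\beta^2+\mu^2c^2$ |

By (8), each entry is strictly less than $\beta^2$. For the last entry, this is equivalent to $c<\beta^2\kappa$. Strict convexity of $q$ now gives (9). We fix such a $d$.

**Stability.** Let $\chi(y)\in\{1,2,3\}$ be the index of the set $H_a$ nearest to $y$, with ties broken by a fixed rule. We claim that there is $\eta>0$ with the following property. If $\xi=(t,y,y')$ has mean $0$ and covariance $I$, and
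$$\mathbf E\,\mathrm{dist}(\xi,Q)^2\le\eta^2,\qquad\mathbf{Prob}\{t\ge\kappa-\eta\}\ge\epsilon,$$
then
$$\mathbf{Prob}\{t<0,\ \chi(y)=\chi(y')\}<\gamma_0\,\mathbf{Prob}\{t<0\}. \tag{10}$$

Otherwise, take counterexamples with $\eta\to0$. Their squared norms are uniformly integrable. So a subsequence converges weakly to a law on $Q$ with mean $0$, covariance $I$ and $\mathbf{Prob}\{t\ge\kappa\}\ge\epsilon$. Under this law,
$$\mathbf E(t+1/\kappa)^2=\beta^2=\epsilon(\kappa+1/\kappa)^2 .$$
Hence $t=\kappa$ with probability $\epsilon$, and $t=-1/\kappa$ otherwise.

The only point of $Q$ with $t=\kappa$ is $(\kappa,0,0)$. Also $\mathbf E[q(y)+q(y')]=2=2\beta^2(1-\epsilon)$. By (9), the rest of the mass lies on proper generators. Along the subsequence, the left side of (10) therefore tends to $0$, while the right side tends to $\gamma_0(1-\epsilon)$. This contradiction proves the claim.

**The instance.** Fix a rational polytope
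$$Q'=\{\xi:\ |f^T\xi|\le1\text{ for all } f\in F\}$$
that contains $Q$ and lies within distance $\eta/2$ of it. Fix a small rational $\zeta>0$, to be specified. None of these choices depends on the graph.

Given a graph, create one asset $t$, a block $y_v$ of $d$ assets for each vertex $v$, and an asset $z_{uv,f}$ for each edge $uv$ and each $f\in F$. Write $\xi_{uv}=(t,y_u,y_v)$. The box $K$ imposes $|z_{uv,f}|\le1+c\zeta$. It bounds the other assets in absolute value by a fixed integer larger than all coordinates of points of $Q$.

The observations are the equally likely outcomes of
$$t=\sigma,\qquad y_v=\sigma s_v,\qquad z_{uv,f}=f^T\xi_{uv}+\zeta\sigma_{uv,f}.$$
Here $\sigma$ is a fair sign, the $s_v$ are pairwise independent and uniform on $\Sigma$, and the $\sigma_{uv,f}$ are pairwise independent fair signs. The three families are independent of each other. Random affine maps over a field of characteristic two give such a sample space of polynomial size.

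The observations lie in $\theta K$ and have mean $0$. The variables $t$, $y_v$ and $(z_{uv,f}-f^T\xi_{uv})/\zeta$ together have covariance $I$, so $\Gamma\succ0$. By symmetry of the box, we may take the loss to be $t$ instead of $-t$. The point $\kappa\Gamma e_1$ lies in $K$, so $U=\kappa$.

**Colorable graphs.** Fix a proper coloring. With probability $\epsilon$, let $t=\kappa$ and all $y_v=0$. Otherwise let $t=-1/\kappa$, and draw the $y_v$ independently and uniformly from the sets $H_a$ given by their colors. Define $z_{uv,f}$ as above.

This law has mean $0$ and covariance $\Gamma$. Its support lies in the interior of $K$, because $c>1$. The same construction, with $\kappa$ and $\beta$ evaluated at a level $\epsilon'$ slightly above $\epsilon$, therefore also gives a law in $\mathcal P(K)$. Thus $V\ge\kappa(\epsilon')$, and letting $\epsilon'\downarrow\epsilon$ gives $V=\kappa$.

**Graphs far from colorable.** Under any law in $\mathcal P(K)$, the variable $z_{uv,f}-f^T\xi_{uv}$ has $L^2$ norm $\zeta$. So $(|f^T\xi_{uv}|-1)_+$ has $L^2$ norm at most $(1+c)\zeta$. Moreover,
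$$\mathrm{dist}(\xi,Q')\le\mathrm{diam}(Q')\sum_{f\in F}(|f^T\xi|-1)_+ .$$
We choose $\zeta$ so small that these bounds force $\mathbf E\,\mathrm{dist}(\xi_{uv},Q)^2\le\eta^2$.

If $V>\kappa-\eta$, some law in $\mathcal P(K)$ has $\mathbf{Prob}\{t\ge\kappa-\eta\}>\epsilon$. Then (10) holds on every edge. Conditionally on $t<0$, the coloring $v\mapsto\chi(y_v)$ leaves an expected fraction less than $\gamma_0$ of the edges monochromatic. This is impossible for these graphs, so $V\le\kappa-\eta$. ◇

### B.4 Proof of theorem 3

We first smooth $Z$, keeping $AZ$ fixed, so that lemma 2 can remove its variance cheaply. The smoothing operator must be a contraction on $L^2$ and must also have norm $O(\sqrt k)$ on $L^\infty$, the order familiar from the Kadec–Snobar theorem [6].

We build it from weighted regressions at a geometric sequence of scales. Capping leverage by reweighting is an idea from robust scatter estimation [7] and row sampling [3]. Here all the scales are chosen together, by a fixed point.

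For a kernel $P(\omega,\omega')$ on a probability space, write $(Pf)(\omega)=\mathbf E'[P(\omega,\omega')f(\omega')]$, where $\mathbf E'$ integrates over $\omega'$. On vectors, $P$ acts componentwise.

**Lemma 3** *Let $T$ be a bounded random $m$-vector, and let $\eta>0$. There is a bounded symmetric kernel $P$ such that:*

1. *$\mathbf E(Pf)^2\le\mathbf Ef^2$ for every $f\in L^2$;*
2. *$\mathbf E'|P(\omega,\omega')|\le1.6\sqrt{5m}$ for every $\omega$;*
3. *$\mathbf E\big[(\mathbf E'P(\omega,\omega')^2)^{1/2}\big]\le\sqrt{5m}$;*
4. *$\mathbf E|PT-T|\le\eta$.*

**Choosing the weights.** Fix $\nu>0$ and an integer $J\ge1$, and let $c_i=4^{i+1}m$. Given matrices $S_0,\dots,S_{J-1}\succeq\nu I$, define the random variables
$$q_i=T^TS_i^{-1}T,\qquad s_i=\min\{1,(2-q_i/c_i)_+\},\qquad b_i=\min\{1,c_i/q_i\},$$
with $b_i=1$ if $q_i=0$, and $b_{-1}=0$. Put
$$\pi_i=s_i\prod_{l<i}(1-s_l)\quad(i<J),\qquad\pi_J=\prod_{l<J}(1-s_l),$$
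$$a_i=\pi_i(1-b_{i-1})+\pi_{i+1}b_i\quad(i<J).$$
Then $\sum_{i\le J}\pi_i=1$ and $1-\pi_J\le\sum_{i<J}a_i\le1$.

The map $(S_i)\mapsto(\nu I+\mathbf E\,a_iTT^T)$ is continuous. It sends the compact convex set $\{S:\nu I\preceq S\preceq\nu I+\mathbf E\,TT^T\}^J$ into itself. By Brouwer's theorem, we may assume that
$$S_i=\nu I+\mathbf E\,a_iTT^T\qquad(i<J). \tag{11}$$

Multiplying (11) by $S_i^{-1}$ and taking traces gives $\mathbf E\,a_iq_i\le m$. Where $\pi_{i+1}>0$, we have $q_i>c_i$ and hence $b_iq_i=c_i$. It follows that $c_i\,\mathbf E\pi_{i+1}\le m$. Therefore
$$\mathbf E\pi_i\le4^{-i},\qquad\mathbf Ea_i\le\frac5{4^{i+1}},\qquad\sum_{i<J}\mathbf E\,a_i\sqrt{q_i}\le\sum_{i<J}\sqrt{m\,\mathbf Ea_i}\le\sqrt{5m}. \tag{12}$$

**The kernel.** Define
$$P(\omega,\omega')=\sum_{i<J}a_i(\omega)\,a_i(\omega')\,T(\omega)^TS_i^{-1}T(\omega').$$

For property 1, let $u_i=\mathbf E[a_ifT]$. By (11),
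$$0\le u_i^TS_i^{-1}u_i=\max_v\,(2v^Tu_i-v^TS_iv)\le\mathbf E\,a_if^2 .$$
Summing gives $0\le\mathbf E[fPf]\le\mathbf Ef^2$. Since $P$ is self-adjoint, it is a contraction.

Equation (11) also gives, for each $\omega$,
$$\mathbf E'\big[a_i(\omega')\,(T(\omega)^TS_i^{-1}T(\omega'))^2\big]\le q_i(\omega). \tag{13}$$
So the $L^2$ norm of $P(\omega,\cdot)$ is at most $\sum_ia_i\sqrt{q_i}$, and property 3 follows from (12).

By (13) and Cauchy–Schwarz, the $L^1$ norm of $P(\omega,\cdot)$ is at most $\sum_ia_i\sqrt{q_i\,\mathbf Ea_i}$. For $i<J$, we have $q_i\le2c_i$ where $\pi_i>0$. We also have $b_i\sqrt{q_i}\le\sqrt{b_ic_i}$ and $c_i\,\mathbf Ea_i\le5m$. The $L^1$ norm is therefore at most
$$\sqrt{5m}\,\sum_{i\le J}\pi_i\Big(\sqrt2\,(1-b_{i-1})+\sqrt{b_{i-1}}\Big).$$
The bracket is at most $\sqrt2+1/(4\sqrt2)<1.6$. This proves property 2.

Finally, $PT=\sum_{i<J}a_i(T-\nu S_i^{-1}T)$ and $|\nu S_i^{-1}T|\le\sqrt{\nu q_i}$. By (12),
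$$\mathbf E|PT-T|\le4^{-J}\sup|T|+\sqrt{5m\nu}.$$
Taking $J$ large and $\nu$ small gives property 4, and proves the lemma. ◇

**Restoring the covariance.** Apply lemma 3 to $T=(1,AZ)$, with $m=k+1$. Put $M=PZ$ and $C=\mathbf E\,MM^T$. Properties 1 and 2 give
$$C\preceq\mathbf E\,ZZ^T\preceq I,\qquad\|M\|\le1.6\,a\sqrt{5m}.$$

Since $P$ is self-adjoint, $C=\mathbf E\,Z(PM)^T$. For a unit vector $v$, the variable $v^TM$ has $L^2$ norm at most one. Hence
$$|(PM)(\omega)|\le(\mathbf E'P(\omega,\omega')^2)^{1/2}.$$
Lemma 2 and property 3 now give $r(I-C)\le r+a\sqrt{5m}$. By lemma 1, there is a symmetric $W$, independent of $(Z,M)$, with second moment $I-C$ and $\|W\|\le r+a\sqrt{5m}$.

By property 4, both $\mathbf E|AM-AZ|$ and $\mathbf EM=\mathbf E[(P1-1)Z]$ tend to zero with $\eta$. The triples $(Z,M,W)$ are uniformly bounded, so we may take a weak limit as $\eta\to0$. In the limit, $AM=AZ$ and $\mathbf EM=0$. The law of $Z$, the norm bounds, the symmetry and independence of $W$, and the identity $\mathbf E\,MM^T+\mathbf E\,WW^T=I$ are all preserved.

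Let $Y=M+W$. It has mean $0$ and covariance $I$, and
$$\|Y\|\le r+2.6\,a\sqrt{5m}\le r+6a\sqrt{k+1}.$$
Moreover $AY=AZ+\xi$, with $\xi=AW$. The covariance of $\xi$ is $AA^T-\mathrm{Cov}(AZ)$, which proves the last assertion. ◇

### B.5 Proof of theorem 4

Let $B_1$ be the unit ball of the $\ell_1$ norm in $\mathbf R^k$. Let $L\supset B_1$ be a symmetric polytope with at most $4k$ vertices, all of unit length. It is covered by at most $2^{4k}$ simplices with apex $0$, each of volume at most $1/k!\le(3/k)^k$. Also $\sqrt kL\supset B$ and $\mathrm{vol}\,B\ge(2/\sqrt k)^k$. So the volume ratio theorem applies to $\sqrt kL$ with $v=24$.

Put $C_0=8\cdot24^2$. We obtain, successively, orthogonal matrices $O_1,O_2$ with
$$L_i\cap O_iL_i\subset\frac{C_0}{\sqrt k}B,\qquad\text{where } L_1=B_1,\quad L_2=\mathrm{conv}(B_1\cup O_1B_1).$$
Let $K$ be the convex hull of the three families
$$\pm\sqrt k\,(e_j,0),\qquad\pm\sqrt k\,(O_1e_j,\,O_1e_j),\qquad\pm\sqrt k\,(O_2e_j,\,-O_2e_j),\qquad j\le k.$$
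The uniform law on the last two families belongs to $\mathcal P(K)$. The uniform law on the first belongs to $\overline{\mathcal P}(K)$, and shows that $\overline R(K)\ge\sqrt k$.

Suppose that $R(cK)\ge\sqrt k$ for some $c\ge1$. By compactness, the supremum is attained by a random vector $(t,y)\in\mathbf R^k\times\mathbf R^k$. Since $\mathbf E\max_i|t_i|\ge\sqrt k$ and $\mathbf E|t|^2=k$, the vector $t$ is almost surely of the form $\pm\sqrt ke_j$.

Expand $(t,y)$ in the three families, and absorb $t$ into the first. This gives $u_0,u_1,u_2\in\mathbf R^k$, with total $\ell_1$ norm at most $c+1\le2c$, such that
$$u_0+O_1u_1+O_2u_2=0,\qquad y=\sqrt k\,(O_1u_1-O_2u_2).$$
Then $O_2u_2\in2c\,(L_2\cap O_2L_2)$, so $|u_2|\le2cC_0/\sqrt k$. It follows that $O_1u_1=-u_0-O_2u_2$ has $\ell_1$ norm at most $2c(1+C_0)$. By the choice of $O_1$, we get $|u_1|\le2cC_0(1+C_0)/\sqrt k$.

Thus $|y|\le2cC_0(2+C_0)$ almost surely. As $\mathbf E|y|^2=k$, the theorem holds with $1/c_0=2C_0(2+C_0)$. ◇

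### B.6 Proofs of theorems 5, 6 and 7

**Theorem 5.** Take a maximizer in $\overline{\mathcal P}(K)$. Split $\mathcal S$ into $m$ disjoint pieces, each contained in one of the convex sets, and discard those of probability zero. Let $p_i$ be their probabilities and $z_i$ the conditional means, so that $z_i\in\mathcal S\cap K$. The complement of $\mathcal S$ has probability $p_0=1-p$, and its conditional mean $z_0$ satisfies $\|z_0\|\le p/(1-p)$.

The matrix $C=\sum_{i\ge0}p_iz_iz_i^T$ satisfies $C\preceq I$, so $p_i|z_i|^2\le1$. Lemma 2 gives
$$r(I-C)\le r+\sum_{i\ge0}\sqrt{p_i}\,\|z_i\|\le r+\sqrt{mp}+\frac p{\sqrt{1-p}} .$$
Let $W$ be given by lemma 1 for $I-C$. Put mass $p_i$ at $z_i$ for $i\ge1$, and distribute the remaining mass as $z_0+W/\sqrt{1-p}$. This law has mean $0$ and covariance $I$, and gives $\mathcal S$ probability at least $p$. It is supported in $K$, because
$$\Big\|z_0+\frac W{\sqrt{1-p}}\Big\|\le\frac{2p+r+\sqrt{mp}}{1-p}\le1 .\qquad◇$$

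**Theorem 6.** Let $y$ be feasible in (1). Write $y=|y|u$ with $|u|=1$, and put $\delta=1/\kappa$. Let $X_1,X_2$ be independent, with second moment $I$ and norm at most $r$. The vector
$$\big((u^TX_2)X_1-(u^TX_1)X_2\big)/\sqrt2$$
has second moment $I-uu^T$ and root mean square norm at most $\sqrt2\,r$. By convexity of $r(\cdot)^2$, we get $r(I-\delta^2yy^T)\le\sqrt2\,r$. Let $W$ be given by lemma 1 for this matrix.

Since $u=\mathbf E[(u^TX_1)X_1]$, we have $\|u\|\le r$, and so $\|\delta^2y\|\le\delta r$. Hence
$$\Big\|-\delta^2y+\frac W{\sqrt{1-\epsilon}}\Big\|\le r\,\frac{\sqrt\epsilon+\sqrt2}{\sqrt{1-\epsilon}}<1 .$$
Mixing this vector with an atom of mass $\epsilon$ at $y$ gives a law in $\mathcal P(\Omega)$. We conclude by letting $\epsilon'\downarrow\epsilon$, as in appendix B.2. ◇

**Theorem 7.** Let $\alpha>0$ be small. Let $X$ equal $e_i/\alpha-\alpha\mathbf 1$ with probability $\alpha^2$ for each $i\le4$, and $-\alpha\mathbf 1$ otherwise. It has mean $0$ and covariance $\Gamma=I-\alpha^2\mathbf 1\mathbf 1^T\succ0$.

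Put $v=(1,1,-1,-1)/2$ and $w=-v$. Let $\Omega$ be the convex hull of $\pm\kappa v$ and the values of $X$. Since $\Gamma v=v$ and $\kappa\ge1$, we have $U(w,\Omega)=\kappa$.

Any $Y$ with law in $\mathcal P(c\Omega)$ can be written as
$$Y=\xi+\tau v-\sigma\alpha\mathbf 1,\qquad\xi\ge0,\quad|\tau|\le c\kappa,\quad0\le\sigma\le c.$$
From $\mathbf E\,\mathbf 1^TY=0$ we get $\mathbf E\,\mathbf 1^T\xi\le4c\alpha$. With $b=\tau/2-\sigma\alpha$,
$$0>\mathbf E\,Y_1Y_2=\mathbf E(\xi_1+b)(\xi_2+b)\ge\mathbf E\,b^2-\mathbf E\big[|b|\,\mathbf 1^T\xi\big].$$
So $\mathbf E\,b^2=O(\alpha)$, and hence $\mathbf E|v^TY|=O(\sqrt\alpha)$, with constants that depend only on $c$ and $\epsilon$. By Markov's inequality, $V(w,c\Omega)\le\eta$ for small $\alpha$. ◇
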